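# A single neuron can reverse the decision of a large deterministic network of randomly connected binary neurons

Claude

*Autonomous unpublished manuscript*

**Idiosyncratic choice bias has been attributed to competing neuronal networks whose wiring produces a preference and whose own dynamics produce the variability between trials. For networks without noise, this account rests on simulations. We prove it in a network of $N$ binary threshold neurons with independent Gaussian couplings, updated in a fixed cyclic order, whose two halves compete through uniform connections strong enough to destabilize the symmetric state. As $N\to\infty$, flipping one randomly selected neuron after any fixed number of update cycles reverses the decision with a probability that converges to a positive limit. Thus a nonvanishing fraction of the neurons are individually pivotal. We determine the limiting joint distribution of this fraction, the choice and the bias. If the interval between the flip and the onset of competition is then made long, flipping one neuron becomes equivalent to redrawing the whole initial state. In this limit the psychometric curve is a probit function with a Gaussian, network-specific shift, which we obtain in closed form.**

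*A very small cause which escapes our notice determines a considerable effect that we cannot fail to see, and then we say that that effect is due to chance.*

Henri Poincaré, Science and Method [1]

A person who repeatedly faces two equivalent alternatives does not always choose the same one, but usually favors one of them. Lebovich, Darshan, Lavi, Hansel and Loewenstein [2] measured such idiosyncratic choice biases (ICBs) and explained them with two models. The first is a drift diffusion model built from independent Poisson neurons with heterogeneous rates. Its frozen and fast fluctuations are both of order $1/\sqrt N$, so the choice probability remains broadly distributed in large networks. Both kinds of randomness are assumptions of that model. The second model is a recurrent network whose equations contain no noise. In simulations it generated both kinds by itself.

The second model raises a basic question. In a deterministic network the choice is a function of the initial state, so a choice probability must refer to an ensemble of trials. How much must these trials differ? If a finite fraction of the neurons had to be reset at random, the network would only be passing on randomness supplied from elsewhere, and the measured bias would depend on how much is supplied.

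There are reasons to expect either answer. A decision pools many neurons, and one vote reverses a majority of $N$ fair independent votes with probability of order $1/\sqrt N$. On the other hand, mean-field calculations predict that threshold networks amplify small perturbations faster than exponentially [3,4], and cortex is measurably sensitive to single spikes [5]. These calculations describe the distance between two trajectories. The decision depends on something finer: a fluctuation of order $1/\sqrt N$, amplified over a time that diverges with $N$.

Here we answer the question for a network of binary neurons with Gaussian couplings and cyclic updates. In the large-$N$ limit, a difference of one neuron between trials is enough to make the choice probabilistic, and it leaves intact both the bias and the sensitivity to the stimulus.

## Results

**A decision network without noise**

We use the asymmetric random network of binary neurons [6] at zero temperature, with an added competition. There are $N$ neurons ($N$ even) with states $\sigma_i=\pm1$. Even neurons form population $U$ and odd neurons form population $D$. We write $\varepsilon_i=(-1)^i$. The couplings $J_{ij}$ are independent $\mathcal N(0,1/N)$ variables, drawn once for each network.

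At step $n=1,2,\dots$ the neuron $i\equiv n \pmod N$ is updated. Time is $t=n/N$, and steps $(l-1)N+1,\dots,lN$ form *sweep* $l$. If $\sigma(n)$ is the state just before step $n$, the updated neuron takes the value

$$y_n=\operatorname{sign}\Big(\sum_jJ_{ij}\sigma_j(n)+b_n\Big),\qquad b_n=b+\varepsilon_na_n, \tag{1}$$

where

$$a_n=\mathbf 1_{\{n>NT\}}\Big(\beta\Delta_n+\frac x{\sqrt N}\Big),\qquad \Delta_n=\frac1N\sum_j\varepsilon_j\sigma_j(n).$$

Here $b$ is a background input, $\beta$ is the strength of the competition and $x$ is the stimulus. The competition and the stimulus start at an integer time $T\ge0$. The "impossible" trials of [2] correspond to $x=0$.

The network decides at the first step $n>NT$ at which $|\Delta_n|\ge\theta$, where $\theta>0$ does not depend on $N$. Its choice is $\chi=\operatorname{sign}\Delta_n$, with $+1$ standing for 'Up'. We set $\chi=0$ if it never decides.

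Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $F(a)=\Phi(b+a)-\Phi(b-a)$. Throughout the paper we assume

$$\Gamma:=2\beta\varphi(b)>1,\qquad F(\beta u)>u\quad\text{for }0<u\le\theta. \tag{2}$$

The first condition makes the symmetric state unstable. The second places the threshold below the first asymmetric mean-field fixed point, and follows from the first when $\theta$ is small. The growth rate $\lambda>0$ of the instability is defined by $\Gamma(1-e^{-\lambda})=\lambda$.

The initial states of the neurons are independent of each other and of $J$, with mean $m=2\Phi(b)-1$. Given $J$ and the initial state, a trial is deterministic. We perturb it by reversing the state of one neuron $j$ at an integer time $\tau\ge0$, between two sweeps. The resulting choice is denoted by $\chi^{(j)}$.

**The three sources of a choice**

The limit is described by one function. For standard normal $X,X'$ with correlation $\rho$, let

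$$\Psi(\rho)=E\big[\operatorname{sign}(b+X)\operatorname{sign}(b+X')\big]=m^2+\frac2\pi\int_0^\rho\frac{e^{-b^2/(1+u)}}{\sqrt{1-u^2}}\,du. \tag{3}$$

This function has a unique fixed point $q$ in $[0,1)$, and $q>m^2$ exactly when $b\ne0$. We will show that overlaps between states obey

$$\gamma(t)=\int_{t-1}^t\Psi(\gamma(u))\,du,\qquad t>0. \tag{4}$$

Let $\gamma_0$ be the solution that equals $0$ for $t\le0$. Let $\gamma_1$ be the solution that equals $1$ for $t\le\tau$ and is smaller than $1$ for $t>\tau$. Both exist, are unique, and tend to $q$, with $\gamma_0\le q<\gamma_1$ (Materials and Methods).

With the weight $w(t)=e^{-\lambda(t-T)^+}-e^{-\lambda(t+1-T)^+}$, define

$$\begin{aligned}
V_0&=\sum_{k\in\mathbb Z}\int w(t)\,w(t+k)\,\big[\Psi\big(\gamma_0(t\wedge(t+k))\big)-m^2\big]\,dt,\\
V_1&=\int w(t)^2\,\big[\Psi(\gamma_1(t))-\Psi(\gamma_0(t))\big]\,dt,\\
V_2&=\int w(t)^2\,\big[1-\Psi(\gamma_1(t))\big]\,dt .
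\end{aligned} \tag{5}$$

These are the variances contributed by the wiring, the initial state and the flip. Always $V_2>0$, while $V_0>0$ exactly when $b\neq0$.

We compare two notions of choice probability. The first redraws the entire initial state. The second keeps the initial state and varies only which neuron is flipped:

$$P_N=\Pr(\chi=1\mid J),\qquad Q_N=\frac1N\,\#\{j:\chi^{(j)}=1\}.$$

**Theorem 1.** *Fix $b,\beta,\theta$ satisfying (2), a stimulus $x$, and integers $T,\tau\ge0$. Let $Z_0,Z_1,Z_2$ be independent standard normal variables, and set*

$$A_0=x/\beta+\sqrt{V_0}\,Z_0,\qquad A_1=A_0+\sqrt{V_1}\,Z_1,\qquad A_2=A_1+\sqrt{V_2}\,Z_2 .$$

*As $N\to\infty$, in distribution,*

$$(P_N,\;Q_N,\;\chi)\;\longrightarrow\;\left(\Phi\Big(\frac{A_0}{\sqrt{V_1+V_2}}\Big),\ \Phi\Big(\frac{A_1}{\sqrt{V_2}}\Big),\ \operatorname{sign}A_2\right).$$

**A nonvanishing fraction of the neurons are pivotal**

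Call neuron $j$ *pivotal* if $\chi^{(j)}=-\chi\neq0$. Let $\Pi_N$ be the fraction of pivotal neurons.

**Corollary 1.** *Under the assumptions of Theorem 1, and jointly with the convergence there,*

$$\Pi_N\longrightarrow\Pi=\Phi\big(-\operatorname{sign}(A_2)\,A_1/\sqrt{V_2}\big)$$

*in distribution. Almost surely $0<\Pi<1$. For $x=0$,*

$$E\,\Pi=\frac1\pi\arccos\frac{V_0+V_1}{V_0+V_1+V_2}>0. \tag{6}$$

Pivotal neurons are therefore not confined to rare, nearly tied trials. With probability arbitrarily close to one, their number is of order $N$. Taking $\tau=0$ gives a geometric statement. A typical initial state has a positive fraction of its $N$ nearest neighbors in each of the two decision basins.

**The distribution of choice biases**

The formulas simplify when the network runs freely for a long time between the flip and the competition.

**Corollary 2.** *Under the assumptions of Theorem 1, let $N\to\infty$ and then $T\to\infty$, with $\tau$ fixed. Then $P_N-Q_N\to0$ in probability, and both converge in distribution to*

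$$p=\Phi\left(\frac{x/\beta+\sqrt{q-m^2}\;Z_0}{\sqrt{(1-q)(1-1/\Gamma)}}\right). \tag{7}$$

*In impossible trials $p=\Phi(\kappa Z_0)$, where*

$$\kappa^2=\frac{\Gamma}{\Gamma-1}\cdot\frac{q-m^2}{1-q}. \tag{8}$$

In this limit the smallest possible difference between trials gives the same choice probability, network by network, as independent initial states do. The network also remains a sensitive discriminator, since an input of order $1/\sqrt N$ per neuron spans the psychometric curve (7).

For $b\ne0$, the density of $p$ in impossible trials is

$$\kappa^{-1}\exp\big[\tfrac12(1-\kappa^{-2})\,\Phi^{-1}(p)^2\big].$$

It is peaked at $1/2$ when $\kappa<1$, flat when $\kappa=1$, and U-shaped when $\kappa>1$. By (8), stronger competition narrows the distribution, which is the trend found numerically in [2]. However, $\kappa^2$ always exceeds $(q-m^2)/(1-q)>0$, so no strength of competition removes the bias. The threshold $\theta$ has no effect on the limit.

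**Repeated trials in the same network**

Theorem 1 follows from a more general statement. Consider a fixed number of trials $r=1,\dots,R$ with the same $J$. Trial $r$ uses initial state number $g(r)$, and different initial states are independent. At time $\tau$, a deterministic set $\Lambda_r$ of at most $N^{1/3}$ neurons, possibly empty, is flipped.

We call the family *admissible* if, for any two trials with the same initial state, the symmetric difference of the flipped sets contains an index $j\ge N^{3/4}$. This excludes differences that are overwritten almost immediately.

**Theorem 2.** *Fix the parameters as in Theorem 1. For any sequence of admissible families with fixed $R$ and $g$, the choices converge jointly in distribution to*

$$\Big(\operatorname{sign}\big(x/\beta+\sqrt{V_0}\,Z+\sqrt{V_1}\,Z'_{g(r)}+\sqrt{V_2}\,Z''_r\big)\Big)_{r\le R},$$

*where all the $Z$'s are independent standard normal variables. The decision times tend to infinity in probability. For some constant $C$, they are at most $C\log N$ with probability tending to one.*

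The limit is thus the same whether one neuron or $N^{1/3}$ neurons are flipped.

## Discussion

**The origin of the fast noise**

Equation (4) has more than one solution starting from perfect overlap, because $1-\Psi(1-d)$ is of order $\sqrt d$. Identical trials follow the solution $\gamma\equiv1$. Our proof shows that a difference of one neuron selects the solution that departs immediately. From then on, each trial contains its own Gaussian white noise, with intensity $1-\Psi(\gamma_1(t))$ (Proposition 7).

At late times this intensity is $1-q$, and it is superimposed on a frozen component of variance $q-m^2$. The deterministic network thus generates the two ingredients that the drift diffusion model of [2] assumes.

Randomness that survives when its cause becomes vanishingly small is known in fluid dynamics as spontaneous stochasticity [7,8]. It is related to the selection of solutions of non-Lipschitz differential equations by small noise [9]. The geometry in Corollary 1 is a discrete, high-dimensional analogue of intermingled basins [10].

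**The time of commitment**

For $\tau\ge T$, equation (5) gives $V_2\propto e^{-2\lambda(\tau-T)}$, while $V_0+V_1+V_2$ does not depend on $\tau$. By (6), the limiting reversal probability decays in proportion to $e^{-\lambda(\tau-T)}$ for late flips. The network therefore commits within a bounded time after the onset of competition, although the time at which it crosses the threshold diverges with $N$.

**Relation to earlier work**

The square-root growth of distances in threshold networks is due to van Vreeswijk and Sompolinsky [3]. Keup and colleagues [4] rederived it with a replica field theory and estimated the cascade caused by one flip. Bauer and colleagues [11] observed that the resulting discontinuity of the overlap acts on a readout like noise. These are non-rigorous mean-field analyses, and they supply the idea behind Lemma 5. Variable outcomes in deterministic competing networks have been simulated in [2,12].

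Rigorous results are available in neighboring settings. They include noise sensitivity of deep feedforward sign networks, whose layers have independent weights [13], and mean-field limits of recurrent networks with thermal noise over bounded times [14]. For small-noise diffusions, it is classical that the exit from an unstable point is decided by the sign of a Gaussian amplitude [15]. Frozen contributions to fluctuations have been analyzed in mean-field models with random local fields [16].

The new elements here are the following, all for a recurrent network that reuses its couplings and has no noise:

- a proof that a single flip reaches the macroscopic scale in arbitrarily short time;
- a joint central limit theorem for trials that start one neuron apart;
- control of the fluctuations at their true size, $1/\sqrt N$, until the decision.

We reveal the couplings by Gaussian conditioning, as in [17].

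**Interpretation of measured biases**

For $x=0$ and in the limit of Corollary 2, bias and sensitivity determine each other:

$$\operatorname{Var}(2p-1)=\frac2\pi\arcsin\frac{\kappa^2}{1+\kappa^2}=1-2E\,\Pi. \tag{9}$$

For illustration, take $b=-1$, so that 16% of the neurons are active, and $\Gamma=2$. Then $q\approx0.70$, the standard deviation of the bias is about $0.65$, and on average about 29% of the neurons are pivotal. The standard deviations measured in [2] were $0.55$ and $0.68$. Biases of the observed size are thus compatible with choices that depend on single neurons.

**Scope of the results**

We have not proved these results for the sparse excitatory–inhibitory integrate-and-fire network of [2]. Our proofs use Gaussian couplings, sharp thresholds and cyclic asynchronous updates. They give no rate of convergence for the choice probabilities, and they do not cover the critical case $\Gamma=1$.

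## Materials and Methods

**Conventions and standard tools**

Constants $c,C>0$ may depend on the fixed parameters and on $R$, but not on $N$ or on the sweep number. "With high probability" (whp) means with probability tending to one. We put $\mu(u)=2\Phi(u)-1$ and $H=\lceil\log^2N\rceil$.

Write each initial state as $\operatorname{sign}(b+\zeta_i)$, with independent standard normal $\zeta_i$. We regard it as the output of a sweep $0$, setting $y_{i-N}=\operatorname{sign}(b+\zeta_i)$, $a_{i-N}=0$ and $b_{i-N}=b$. The state $\sigma(N\tau+1)$ includes the flips. Then $\sigma(n)$ consists of $y_{n-N},\dots,y_{n-1}$, except in at most $N^{1/3}$ coordinates. Also $|b_n|\le C$, and $|a_{n+1}-a_n|\le2\beta/N$ except at the onset and at the flip.

We use three standard facts.

(T1) An $n\times n$ matrix with independent centered Gaussian entries of variance at most $s^2$ has operator norm at most $Cs\sqrt n$, with probability at least $1-2e^{-n}$ ([18], Theorem 4.4.5).

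(T2) Let $\xi_1,\dots,\xi_n$ be i.i.d. in $\mathbb R^d$, and let $\Omega$ range over the intersections of two half-spaces, a class of VC dimension $O(d)$. Then

$$\Big\|\sup_\Omega\Big|\sum_{k\le n}\big(h(\xi_k)\mathbf 1_\Omega(\xi_k)-E[h\mathbf 1_\Omega]\big)\Big|\Big\|_4\le C\|h(\xi_1)\|_4\sqrt{dn}$$

([19], Theorems 2.6.4 and 2.14.1). For $h=1$, the bounded differences inequality shows that the supremum exceeds its mean by $un$ with probability at most $e^{-2u^2n}$.

(T3) Let $k$ be a probability density on $[0,1]$ with mean $\bar k$, and let $f$ be continuous and exponentially decaying on $[0,\infty)$. The locally bounded solution of $z=f+k*z$ tends to $\bar k^{-1}\int_0^\infty f$ (the key renewal theorem; [20], Chapter XI).

**The overlap equation**

By (3), $\Psi$ is strictly increasing on $[-1,1]$, smooth in the interior, and strictly convex on $[0,1]$. It satisfies $\Psi(0)=m^2$, $\Psi(1)=1$ and $\Psi'(1^-)=\infty$. For $b\ne0$ it therefore has exactly one fixed point $q$ in $[0,1)$, and $q>m^2>0$. For $b=0$ we have $\Psi=\frac2\pi\arcsin$ and $q=0$.

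*The solution $\gamma_0$.* Iterate the right side of (4), starting from zero and keeping the value $0$ for $t\le0$. This gives an increasing sequence of nondecreasing functions with values in $[0,q]$. The limit $\gamma_0$ solves (4), is at least $m^2$ for $t>0$, and increases to a fixed point, which must be $q$. It is unique by Gronwall's inequality, since $\Psi$ is Lipschitz near $[0,q]$.

*The solution $\gamma_1$.* Put $d=1-\gamma_1$ and $\psi(u)=1-\Psi(1-u)$. Then $\psi(u)\asymp\sqrt u$ near zero. On $[\tau,\tau+1]$, equation (4) reads $d'=\psi(d)$ with $d(\tau)=0$. Its only solution that is positive immediately after $\tau$ is given by $\int_0^{d(t)}du/\psi(u)=t-\tau$.

The solution continues uniquely through $d'(t)=\psi(d(t))-\psi(d(t-1))$ as long as $0<d<1-q$. It is strictly increasing, since at a first zero of $d'$ after $\tau$ we would still have $d(t)>d(t-1)$. It never reaches $1-q$, since at the first such time (4) would give $1-q<\psi(1-q)=1-q$. Hence $\gamma_1$ exists for all times and decreases to $q$.

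The stated signs of $V_0$ and $V_2$, and $V_1\ge0$, follow from these facts.

**Revealing the couplings**

A *query* to row $i$ of a matrix $A$ is a vector $z$, and its *answer* is $A_i\cdot z$. Gram matrices have entries $z\cdot z'/N$.

**Lemma 1.** *Let $A$ have independent $\mathcal N(0,1/N)$ entries and be independent of a $\sigma$-field $\mathcal F_0$. Suppose that its rows are queried in a deterministic order, and that each query is determined by $\mathcal F_0$ and the earlier answers. Then each query has a standard normal* innovation *that is independent of the* past, *meaning $\mathcal F_0$ and the earlier innovations. The vector of answers of a row equals $L$ times its vector of innovations. Here $L$ is lower triangular, depends only on the Gram matrix $\mathbf G$ of the queries to that row, and satisfies $LL^{\top}=\mathbf G$. It is the Cholesky factor when $\mathbf G$ is nonsingular.*

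*Proof.* Apply the Gram–Schmidt procedure to the queries of each row. If a query produces a new unit vector $e$, its innovation is $\sqrt N\,A_i\cdot e$. Otherwise use an auxiliary independent normal variable, with coefficient zero. Inductively, given the past, the projections of the rows orthogonal to their earlier queries are independent and have their unconditioned Gaussian laws. Since $e$ is determined by the past, the new innovation is standard normal given the past, and the induction continues. ∎

**Overlaps over long times**

For $n\equiv n'\pmod N$ with $n,n'\ge1$, let

$$G^{rr'}_{n,n'}=\sigma^r(n)\cdot\sigma^{r'}(n')/N.$$

If $n$ or $n'$ lies in sweep $0$, set $G^{rr'}_{n,n'}=1$ when $n=n'$ and $g(r)=g(r')$, and $G^{rr'}_{n,n'}=0$ otherwise.

Let $\Psi(u,u';\rho)=E[\operatorname{sign}(u+X)\operatorname{sign}(u'+X')]$. This function is Lipschitz in $u$ and $u'$. It is $\frac12$-Hölder in $\rho$, because $0\le\partial_\rho\Psi\le\frac2\pi(1-\rho^2)^{-1/2}$.

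**Lemma 2.** *Whp, for all $r,r'$ and all congruent $n,n'\in[1,NH]$,*

$$\Big|G^{rr'}_{n,n'}-\frac1N\sum_{k=1}^N\Psi\big(b^r_{n-k},\,b^{r'}_{n'-k};\,G^{rr'}_{n-k,n'-k}\big)\Big|\le N^{-1/13}. \tag{10}$$

*Proof.* Let $\delta=N^{-1/4}$. Divide the neurons into blocks of consecutive indices, with even sizes between $\delta N$ and $2\delta N$.

While a block $B$ is being updated, the state $z$ outside $B$ is constant. The recurrent input to $i\in B$ is $A_i\cdot z+e_i$, where $A=J_{B\times B^c}$. The vector $e$ is the strictly lower triangular part of $J_{B\times B}$ applied to the new states, plus the remaining part applied to the old states. By (T1), whp both parts have norm at most $C\sqrt\delta$ for every block. Thus $\sum_{i\in B}e_i^2\le C\delta|B|$ in every sweep of every trial. In particular, $|e_i|\le\delta^{1/3}$ outside a fraction $C\delta^{1/3}$ of $B$.

Apply Lemma 1 to $A$, with $\mathcal F_0$ generated by the $\zeta$'s and all other entries of $J$. All rows of $A$ receive the same queries. Their answers are therefore $L\xi_i$, with a common random matrix $L$. The vectors consisting of $\xi_i$ and the variables $\zeta_i$ of the different initial states are i.i.d. standard Gaussian, of dimension at most $R(H+1)$.

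By (T2), the empirical measures of these vectors on $B\cap U$ and on $B\cap D$ are within $\delta$ of the Gaussian measure on every intersection of two half-spaces. The failure probability is at most $Ce^{-cN^{1/4}}$, so whp this holds for all blocks. Since the estimate is uniform, it applies to half-spaces defined by the random $L$ and by random thresholds.

Fix two pairs (sweep, trial), allowing sweep $0$, and one population in $B$. Modify the outputs by dropping $e_i$ and freezing $b_n$ at its first value in that population and block. An output changes only if $|e_i|>\delta^{1/3}$ or if the answer is within $C\delta^{1/3}$ of the frozen threshold. This concerns a fraction at most $C\delta^{1/3}$ of the neurons.

The average product of the two modified outputs is within $C\delta$ of its Gaussian expectation. The two variances in that expectation are within $C\delta$ of $1$. The covariance is within $C\delta$ of the corresponding $G$ at any neuron of $B$. By Hölder continuity, the block average of $y^ry^{r'}$ is therefore within $C\delta^{1/3}$ of the block average of the corresponding values of $\Psi$.

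Finally, $G^{rr'}_{n,n'}=N^{-1}\sum_{k=1}^Ny^r_{n-k}y^{r'}_{n'-k}+O(N^{-2/3})$, and this sum splits at most one block between two sweeps. The total error is $O(N^{-1/12})$. ∎

The next lemma shows that the successive states of a trial stay linearly independent in a quantitative sense. It plays the role that external noise would otherwise play.

**Lemma 3.** *For a single trial and a step $n$ in sweep $l$, let $\mathbf G_n$ be the Gram matrix of $\sigma(n-(l-1)N),\dots,\sigma(n-N),\sigma(n)$. Whp, $\lambda_{\min}(\mathbf G_n)\ge c/l$ for all $1\le n\le NH$.*

*Proof.* We work on the event (10). For bounded $u,u'$,

$$1-|\Psi(u,u';\rho)|\ge c\sqrt{1-\rho^2}. \tag{11}$$

For $|\rho|\le1/2$ this follows by compactness. Otherwise, the event $|u'+\rho X|\le\sqrt{1-\rho^2}$ has probability at least $c\sqrt{1-\rho^2}$. Given such an $X$, the sign of $u'+X'$ takes each value with probability at least $\Phi(-1)$. This proves (11).

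Choose $\rho_0\in(0,1)$ with $1-c\sqrt{1-\rho_0^2}<\rho_0$. By (10), (11) and induction on $n$, for large $N$ we have $|G_{n,n'}|\le\rho_0$ whenever $n'<n$.

Now let $X$ be an $l$-dimensional centered Gaussian vector with unit variances and with correlations at most $\rho_0$ in absolute value. Let $S_j=\operatorname{sign}(u_j+X_j)$, with bounded $u_j$. We claim that

$$E(z\cdot S)^2\ge c|z|^2/l\qquad\text{for all }z\in\mathbb R^l. \tag{12}$$

Take an independent copy $X'$ and $0<\alpha\le1/2$. Define $S^\pm$ like $S$, using $\sqrt{1-\alpha^2}\,X\pm\alpha X'$ in place of $X$. Up to a null set, $S_j^+\ne S_j^-$ exactly when $|u_j+\sqrt{1-\alpha^2}\,X_j|<\alpha|X'_j|$. This has probability at least $c\alpha$. For two different indices simultaneously it has probability at most $C\alpha^2$, since pairs of coordinates of $X$ have bounded density. Hence

$$E(z\cdot S)^2\ge\tfrac14E\big(z\cdot(S^+-S^-)\big)^2\ge(c\alpha-Cl\alpha^2)|z|^2 .$$

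Taking $\alpha$ to be a small multiple of $1/l$ proves (12).

By (10), $\mathbf G_n$ is within $lN^{-1/13}$, in operator norm, of an average of matrices $E[SS^\top]$ of this kind. Indeed, each covariance involved is a Gram matrix, possibly with one independent coordinate for sweep $0$. Since $H^2N^{-1/13}\to0$, the lemma follows. ∎

**Fluctuations of the population difference**

Apply Lemma 1 to $J$, for one trial or for several. Order the queries by step, and within a step by trial. During sweeps $1,\dots,\tau$, count trials with the same initial state only once. Every row then receives queries from the same list of pairs (sweep, trial).

Consider the $p$-th pair of this list, and index its outputs and inputs by the neuron, as $y_i$ and $b_i$. Let $\mathbf G_i$ be the Gram matrix of the first $p$ queries to row $i$. Let $\xi_i\in\mathbb R^{p-1}$ contain the earlier innovations of that row, and let $\eta_i$ be the $p$-th. For an interval $I$ of neurons, put

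$$X(I)=\sum_{i\in I}\varepsilon_i\big(y_i-\mu(b_i)\big).$$

Let $X^*(I)$ be the maximum of $|X(I')|$ over the initial segments $I'$ of $I$.

**Lemma 4.** *(a) Let $0<\nu\le1$, and let $\mathcal E$ be the event that $\lambda_{\min}(\mathbf G_i)\ge\nu$ for all $i\in I$. Then*

$$\|X^*(I)\mathbf 1_{\mathcal E}\|_4\le C(p/\nu)^3\sqrt{|I|}.$$

*(b) Fix $p$ and $I=(uN,u'N]$. Suppose that $b_i\to b$ and $\mathbf G_i-\bar{\mathbf G}(i/N)\to0$ in probability, uniformly in $i\in I$. Suppose that $\bar{\mathbf G}$ is deterministic, Lipschitz and positive definite on $[u,u']$. Let $(\bar v_i,\bar\omega_i)$ be the last row of the Cholesky factor of $\bar{\mathbf G}(i/N)$, and let $\bar y_i=\operatorname{sign}(b+\bar v_i\cdot\xi_i+\bar\omega_i\eta_i)$. Then*

$$X(I)=\sum_{i\in I}\varepsilon_i(\bar y_i-m)+o_P(\sqrt N).$$

*Proof.* (a) By Lemma 1, $y_i=\operatorname{sign}(b_i+v_i\cdot\xi_i+\omega_i\eta_i)$. The coefficients are determined by the past and satisfy $|v_i|^2+\omega_i^2=1$. On $\mathcal E$ we have $\omega_i^2\ge\nu$. Put $\pi_i=(v_i,b_i)/\omega_i$, and for deterministic $\pi\in\mathbb R^p$ put

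$$f(\pi,\xi)=\mu\big(\pi\cdot(\xi,1)\big)-E\,\mu\big(\pi\cdot(\xi',1)\big),\qquad \xi'\sim\mathcal N(0,I_{p-1}).$$

The subtracted term, evaluated at $\pi=\pi_i$, equals $\mu(b_i)$. Thus on $\mathcal E$,

$$y_i-\mu(b_i)=\big(y_i-E[y_i\mid\text{past}]\big)+f(\pi_i,\xi_i). \tag{13}$$

The first terms are bounded martingale differences. By Burkholder's inequality they contribute at most $C\sqrt{|I|}$ in $L^4$.

In the second terms, $\pi_i$ depends on the $\xi$'s. We deal with this by showing that $\pi_i$ varies slowly with $i$. Passing from $i$ to $i+1$ changes each query only in coordinate $i$, so $\|\mathbf G_{i+1}-\mathbf G_i\|_F\le2p/N$. Differentiating $\mathbf G=LL^\top$ gives

$$L^{-1}\,d\mathbf G\,L^{-\top}=L^{-1}dL+(L^{-1}dL)^\top .$$

Since $L^{-1}dL$ is triangular, $\|dL\|_F\le\sqrt p\,\nu^{-1}\|d\mathbf G\|_F$ along the segment between the two Gram matrices. Also $|b_{i+2}-b_i|\le C/N$. Hence on $\mathcal E$,

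$$|\pi_{i+2}-\pi_i|\le Cp^{3/2}\nu^{-2}/N. \tag{14}$$

Let $i_1<i_2<\dots$ be the neurons of one population in $I$, and define

$$S_j(\pi)=\sum_{k\le j}f(\pi,\xi_{i_k}),\qquad W=\max_j\sup_\pi\big(|S_j(\pi)|+|\nabla S_j(\pi)|\big).$$

Both $\mu$ and $\mu'$ have bounded variation. Up to a constant, each is therefore a mixture of step functions with respect to a finite signed measure. Apply (T2) to the i.i.d. vectors $\xi_i$, with $h$ equal to $1$ or to a coordinate, and use Doob's inequality for the maximum over $j$. This gives $\|W\|_4\le Cp\sqrt{|I|}$.

Summation by parts gives

$$\sum_{k\le j}f(\pi_{i_k},\xi_{i_k})=S_j(\pi_{i_j})+\sum_{k<j}\big[S_k(\pi_{i_k})-S_k(\pi_{i_{k+1}})\big]. \tag{15}$$

By (14), the last sum is at most $Cp^{3/2}\nu^{-2}(|I|/N)\,W$ in absolute value. Adding the two populations proves (a).

(b) For a suitable fixed $\nu$, the event $\mathcal E$ holds whp. Put $\bar\pi_i=(\bar v_i,b)/\bar\omega_i$. Then $e_N=\max_i|\pi_i-\bar\pi_i|\to0$ in probability. The decomposition (13) also holds for $\bar y_i-m$, with $\bar\pi_i$ in place of $\pi_i$.

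The difference of the two martingale sums has second moment at most $4\sum_i\Pr(y_i\ne\bar y_i)$. This is $o(N)$, because when $\omega_i>0$ the conditional probability of a disagreement is at most $|\pi_i-\bar\pi_i|\,|(\xi_i,1)|$.

For the remaining terms, divide $I$ into $k$ nearly equal intervals. Apply (15) on each, to $\pi_i$ and to $\bar\pi_i$. The two sums differ by at most $C(k^{-1}+e_N)$ times the sum of the corresponding $W$'s, whose expectation is at most $C\sqrt{kN}$. Divide by $\sqrt N$, let $N\to\infty$, and then let $k\to\infty$. ∎

For a single trial, define

$$M_N(t)=\frac1{\sqrt N}\sum_{-N<n\le Nt}\varepsilon_n\big(y_n-\mu(b_n)\big),\qquad Y_N(t)=\sqrt N\,\Delta_{\lfloor Nt\rfloor+1},$$

and let $\operatorname{osc}_l=\max_{l-1\le t\le l}|M_N(t)-M_N(l-1)|$. Let $\mathcal G$ be the event of Lemma 3. Lemma 4(a), with $p=l$ and $\nu=c/l$, gives

$$E[\operatorname{osc}_l\,;\mathcal G]\le Cl^6,\qquad 1\le l\le H. \tag{16}$$

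In a fixed sweep, the same lemma bounds the fourth moment on $\mathcal G$ of the oscillation over a time interval of length $\delta$ by $C\delta^2$. In sweep $0$ the summands are independent. Hence $M_N$ is tight on bounded intervals, with continuous limit points.

Next,

$$\varepsilon_n\mu(b_n)=F(a_n)+\tfrac12\varepsilon_n\big[\mu(b+a_n)+\mu(b-a_n)\big].$$

The last term sums to $O(1)$ over any $N$ consecutive steps, since $\varepsilon_n$ alternates and $a_n$ has bounded total variation there. Consequently, for $t=n/N\ge0$,

$$Y_N(t)=\frac1{\sqrt N}\sum_{k=n-N+1}^nF(a_k)+M_N(t)-M_N(t-1)+O(N^{-1/6}). \tag{17}$$

The error bound is deterministic, uniform in $n$, and includes the flips. The function $F$ is odd and 1-Lipschitz. Gronwall's inequality therefore shows that $Y_N=O_P(1)$ uniformly on bounded intervals. In particular, $b_n\to b$ in probability, uniformly on bounded time intervals.

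**The spread of a single flip**

Lemma 2 cannot detect a difference of one neuron, so a separate argument is needed.

**Lemma 5.** *Consider two trials of an admissible family with the same initial state. There are $c,u_0>0$ such that, for each fixed $u\in(0,u_0]$, whp their states at time $\tau+u$ differ in at least $cu^2N$ neurons.*

*Proof.* Apply Lemma 1 to these two trials. In sweep $\tau+1$, row $i$ has already received $\tau$ common queries, with innovations $\xi_i$. It now receives the two current states $z$ and $z'$, with innovations $\eta$ and $\eta'$. Let $K_i$ be the number of coordinates in which $z$ and $z'$ differ, and let $\delta_i=\sqrt{K_i/N}$. Note that $K_i\le i+2N^{1/3}$.

Call row $i$ *regular* if $|\xi_i|^2\le2\tau$ and the Gram matrix of the common queries and $z$ has smallest eigenvalue at least $\nu=c/(\tau+1)$. Regularity is determined by the past. The first condition holds independently for different rows, with probability at least $1/2$. The second holds whp for all rows, by Lemma 3. Hence, whp, at least a third of the rows are regular in every interval of length at least $\sqrt N$.

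*One update.* The vector $z'-z$ has squared norm $4K_i$. Its scalar product with any state is at most $2K_i$ in absolute value. For a regular row, its projection on the span of the common queries and $z$ therefore has squared norm at most $4(\tau+1)K_i^2/(\nu N)$. This is at most $2K_i$ when $i\le u_0N$, for small $u_0$ and large $N$. Thus

$$J_i\cdot z=v\cdot\xi_i+\omega\eta,\qquad J_i\cdot z'=J_i\cdot z+v'\cdot(\xi_i,\eta)+\omega'\eta',$$

with $|v|\le1$, $\sqrt\nu\le\omega\le1$, $|v'|\le2\delta_i$ and $\omega'\ge\sqrt2\,\delta_i$. The inputs $b_n$ of the two trials differ by at most $2\beta\delta_i^2$.

Suppose $K_i\ge1$. Given the past, the total input in the first trial lies in $[-\delta_i,\delta_i]$ with probability at least $c\delta_i$. On this event $|\eta|\le C$, so the total input in the second trial is $\omega'\eta'+O(\delta_i)$. Given also $\eta$, this input takes each sign with probability at least $c$. For regular rows we conclude that

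$$\Pr(\text{the two outputs differ}\mid\text{past})\ge c\sqrt{K_i/N}. \tag{18}$$

*The cascade.* A disagreement created in this sweep persists until the sweep ends. Also $K_i\ge1$ for $i\le N^{3/4}$, by admissibility.

For adapted indicators $I_i$ with conditional means $p_i$, the process $\exp\big(-\sum I_i+(1-e^{-1})\sum p_i\big)$ is a supermartingale. Hence

$$\Pr\Big(\sum I_i\le k,\ \sum p_i\ge4k\Big)\le e^{-k}. \tag{19}$$

By (18) and (19), whp the first $N^{3/4}$ steps create at least $k_0=N^{1/5}$ disagreements.

Put $k_j=2^jk_0$. Divide the following steps into consecutive intervals of lengths $\lceil C_1\sqrt{k_jN}\rceil$, $j=0,1,\dots$, where $C_1$ is a large constant. Suppose that at least $k_j$ disagreements have been created before interval $j$, and that a third of its rows are regular. Then the conditional probabilities in that interval sum to at least $4k_j$. By (19), the count reaches $k_{j+1}$, except on an event of probability at most $e^{-k_j}$.

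These exceptional probabilities sum to $o(1)$. Interval $j$ ends by step $N^{3/4}+C\sqrt{k_jN}$ of the sweep. Taking the last interval that ends by step $uN$ proves the lemma. ∎

**The Gaussian limit of several trials**

**Lemma 6.** *Consider an admissible family, and times $t,t'>0$ whose difference is an integer. Uniformly on bounded intervals and in probability, the overlap of trial $r$ at time $t$ with trial $r'$ at time $t'$ converges to*

- *$\gamma_0(t\wedge t')$, if $t\ne t'$ or $g(r)\ne g(r')$;*
- *$\gamma_1(t)$, if $t=t'$, $g(r)=g(r')$ and $r\ne r'$.*

*Proof.* Fix the trials and the lag. As a function of the earlier time, the overlap is 2-Lipschitz up to an error $O(N^{-2/3})$, so it is tight. By Lemma 2 and $b_n\to b$, every subsequential limit solves (4). Its value for $t\le0$ is $0$ in the first case and $1$ in the second.

In the first case the limit is therefore $\gamma_0$. In the second, it equals $1$ up to time $\tau$. By Lemma 5 and continuity, almost surely it is at most $1-2cu^2$ at time $\tau+u$ for all $u\le u_0$. It is therefore $\gamma_1$. ∎

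**Proposition 7.** *For an admissible family, the processes $M_N^r$ converge jointly in distribution, uniformly on bounded intervals, to continuous centered Gaussian processes $M^r$. For compactly supported step functions $f,\tilde f$ on $(-1,\infty)$,*

$$\begin{aligned}
\operatorname{Cov}\Big(\int f\,dM^r,\int\tilde f\,dM^{r'}\Big)={}&\sum_{k\in\mathbb Z}\int f(t)\tilde f(t+k)\big[\Psi\big(\gamma_0(t\wedge(t+k))\big)-m^2\big]dt\\
&+\mathbf 1_{\{g(r)=g(r')\}}\int f\tilde f\,\big[\Psi(\gamma_1)-\Psi(\gamma_0)\big]dt\\
&+\mathbf 1_{\{r=r'\}}\int f\tilde f\,\big[1-\Psi(\gamma_1)\big]dt .
\end{aligned} \tag{20}$$

*Proof.* Tightness has been shown, so it remains to identify the finite-dimensional limits. Fix a finite number of sweeps and $\delta>0$. Consider the rows with $u=i/N\in[\delta,1]$, whose queries occur at times $t=l-1+u$.

By Lemma 6, their Gram matrices converge uniformly to a deterministic Lipschitz function $\bar{\mathbf G}(u)$. This matrix is a sum of two parts. The first has entries $\gamma_0(t\wedge t')$. It is positive semidefinite because $\gamma_0$ is nonnegative and nondecreasing.

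The second part is block diagonal, with one block for each sweep and initial state:

$$(\gamma_1(t)-\gamma_0(t))\,\mathbf 1\mathbf 1^\top+(1-\gamma_1(t))\,I .$$

For $l\le\tau$ the block is the single number $1-\gamma_0(t)>0$. For $l>\tau$ it is positive definite because $\gamma_0\le\gamma_1<1$. Thus $\bar{\mathbf G}$ is positive definite on $[\delta,1]$.

Lemma 4(b) now allows us to replace every output of these rows by its counterpart $\bar y$. The counterparts belonging to neuron $i$ are deterministic functions of its own innovations. Together with its initial values, they form a bounded vector, and these vectors are independent across neurons.

Each coordinate has mean $m$. The covariance of two counterparts is $\Psi(\bar G)-m^2$, where $\bar G$ is the corresponding entry of $\bar{\mathbf G}(i/N)$. The initial values have variance $1-m^2$ and are independent of the counterparts. Lindeberg's theorem gives a Gaussian limit with covariance (20), restricted to these rows.

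The rows with $i<\delta N$ contribute $O(\sqrt\delta)$ in $L^4$ on $\mathcal G$, by Lemma 4(a) applied to each trial separately. Letting $\delta\to0$ completes the proof. ∎

**From fluctuations to decisions: proof of Theorem 2**

*The linear stage.* We have $F(a)=2\varphi(b)a+O(|a|^3)$. By (17), Proposition 7 and Gronwall's inequality, the processes $Y_N^r$ converge jointly, uniformly on bounded intervals. For $t\ge T$, the limit in each trial solves

$$Y(t)=\Gamma\int_{(t-1)\vee T}^tY(u)\,du+e(t),\qquad e(t)=M(t)-M(t-1)+\frac{\Gamma x}\beta\min(t-T,1).$$

By (16), Fatou's lemma and the Borel–Cantelli lemma, $e$ almost surely grows at most polynomially. Multiply the equation by $e^{-\lambda(t-T)}$, and apply (T3) with the probability density $\Gamma e^{-\lambda u}$ on $[0,1]$. Almost surely,

$$e^{-\lambda(t-T)}Y(t)\to c_0A,\qquad A=\lambda\int_T^\infty e^{-\lambda(t-T)}e(t)\,dt=\frac x\beta+\int w\,dM, \tag{21}$$

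with a constant $c_0>0$. By (20), the amplitudes $A^r$ are jointly Gaussian, with mean $x/\beta$ and covariance

$$V_0+\mathbf 1_{\{g(r)=g(r')\}}V_1+\mathbf 1_{\{r=r'\}}V_2 .$$

Since $V_2>0$, they are almost surely nonzero.

*The nonlinear stage.* By (2), there is $\alpha>0$ with $F(\beta u)\ge(1+2\alpha)u$ on $[0,\theta]$. Fix an integer $l\ge T+1$ and put $K=e^{\lambda l/2}$. Whp no decision has been made by time $l$, because $Y_N=O_P(1)$ until then. Since $l$ is arbitrary, the decision times diverge.

Consider the event that

$$2(\operatorname{osc}_{l+k}+\operatorname{osc}_{l+k-1})+|x|+1\le\alpha K(1+\alpha)^{k-1}\qquad\text{for all }1\le k\le H-l. \tag{22}$$

By (16) and Markov's inequality, it fails with probability at most $Cl^6e^{-\lambda l/2}+o(1)$.

Suppose that (22) holds, that no decision has been made by time $l$, and that $Y_N>K$ on $[l-1,l]$. We claim that, up to and including the decision, $Y_N\ge K(1+\alpha)^k$ after every step of sweep $l+k$.

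We argue by induction on the step. All values of $\sqrt N\Delta$ that enter the sum in (17) lie between $K(1+\alpha)^{k-1}$ and $\theta\sqrt N$. For large $N$, (17) and (22) therefore give

$$Y_N\ge(1+2\alpha)K(1+\alpha)^{k-1}-\alpha K(1+\alpha)^{k-1}=K(1+\alpha)^k .$$

This proves the claim. The network thus chooses 'Up' within $l+C\log N\le H$ sweeps. In the same way, it chooses 'Down' if $Y_N<-K$ on $[l-1,l]$.

*Conclusion.* Fix signs $s_1,\dots,s_R$. The condition $\min_{[l-1,l]}s_rY^r>K$ is open, so

$$\liminf_{N\to\infty}\Pr(\chi^r=s_r\text{ for all }r)\ge\Pr\Big(\min_{[l-1,l]}s_rY^r>K\text{ for all }r\Big)-Cl^6e^{-\lambda l/2}.$$

By (21), the right side tends to $\Pr(\operatorname{sign}A^r=s_r\text{ for all }r)$ as $l\to\infty$. These lower bounds sum to one over the sign patterns, so each is a limit. The same lower bounds hold with the added requirement that all decisions occur within $C\log N$ sweeps, after enlarging $C$. ∎

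**Proofs of Theorem 1 and the corollaries**

*Theorem 1.* Fix integers $k,k'\ge0$ and a sign $s$. The moment $E[P_N^kQ_N^{k'}\mathbf 1_{\{\chi=s\}}]$ is the probability that, in one network:

- the reference trial chooses $s$;
- $k$ trials with new independent initial states all choose 'Up';
- $k'$ trials with the reference initial state, each with one independently and uniformly selected neuron flipped, all choose 'Up'.

This family is admissible except with probability $O(N^{-1/4})$. Theorem 2 holds along every admissible sequence, and hence uniformly over admissible selections. The moment therefore converges to

$$E\Big[\Phi\big(A_0/\sqrt{V_1+V_2}\big)^k\;\Phi\big(A_1/\sqrt{V_2}\big)^{k'}\;\mathbf 1_{\{\operatorname{sign}A_2=s\}}\Big].$$

All the variables are bounded, so convergence of these moments proves the theorem. ∎

*Corollary 1.* By Theorem 2, the expected fraction of flips that lead to no decision tends to zero. Hence

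$$\Pi_N=Q_N\mathbf 1_{\{\chi=-1\}}+(1-Q_N)\mathbf 1_{\{\chi=1\}}+o_P(1),$$

and Theorem 1 gives the limit. For $x=0$, $E\,\Pi$ is the probability that two centered Gaussian variables with correlation $\rho=(V_0+V_1)/(V_0+V_1+V_2)$ have opposite signs. This probability is $\pi^{-1}\arccos\rho$. ∎

*Corollary 2.* The sum $\sum_kw(t+k)$ telescopes to $1$, so $\sum_k\int w(t)w(t+k)\,dt=1$. Moreover,

$$\int w^2\,dt=\int_0^1(1-e^{-\lambda u})^2du+\frac{(1-e^{-\lambda})^2}{2\lambda}=1-\frac{1-e^{-\lambda}}\lambda=1-\frac1\Gamma .$$

Both $\gamma_0$ and $\gamma_1$ tend to $q=\Psi(q)$. Shifting time by $T$ and using dominated convergence in (5), we obtain

$$V_0\to q-m^2,\qquad V_1\to0,\qquad V_2\to(1-q)(1-1/\Gamma)\qquad(T\to\infty).$$

The corollary now follows from the joint convergence in Theorem 1. For $x=0$, the correlation in (6) tends to $\kappa^2/(1+\kappa^2)$, and $E\,\Pi$ tends to $E[2p(1-p)]$. These two facts give (9). ∎
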